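# What Covariance Adjustment Does to the Power of the Maximum-of-Differences Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpoint distances are widely used to compare multivariate distributions. Lan et al. (2026) built the maximum-of-differences (MOD) test from them, and added a covariance-adjusted version (CA-MOD) to simplify its calibration. In this article, we ask whether the adjustment changes what the test can detect. We derive the limiting local power of both tests, with exact critical values, for two isotropic normal samples of total size $n=n_1+n_2$ in any dimension $p\ge(\log n)^{12}$. Against a change of scale, MOD has Pitman efficiency zero, and its sharp detection boundary is of order $\{\log n/(np)\}^{1/2}(\log\log n)^{-3/4}$. In contrast, CA-MOD attains the parametric rate $(np)^{-1/2}$. Its efficiency relative to the $F$ test is uniquely maximized by the median threshold, where it exceeds $0.987$. Against a mean shift $\mu$ with $p=o(n)$, the adjustment gains nothing: the power of both tests jumps from the nominal level to one as $n_1n_2\|\mu\|^2/(np)$ crosses $\frac32\arcsin\frac13$.

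## 1 Introduction

Many nonparametric two-sample tests are consistent against the same fixed alternatives. To choose among them, one needs to know how small a difference each can detect. Three lines of research address this question.

The first concerns graph-based tests, such as those of Friedman and Rafsky (1979) and Chen and Friedman (2017). Bhattacharya (2019, 2020) obtained efficiencies and detection thresholds for such tests in fixed dimension. Recently, Chen (2026) showed that the way a nearest-neighbor test detects a change of scale depends on the dimension. The second line studies kernel and distance tests in high dimensions (see, e.g., Zhu and Shao, 2021; Yan and Zhang, 2023). In both, the statistics are built from sums over pairs of observations. The third line concerns maxima and related statistics over coordinates, for which transforming by the precision matrix strengthens sparse signals (Hall and Jin, 2010; Cai et al., 2014).

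The MOD test of Lan et al. (2026) is a maximum over *observations*, so these results do not cover it. Each observation compares how often it is close to members of its own sample and of the other samples. CA-MOD multiplies the standardized differences by an inverse square root of their estimated covariance matrix before maximizing. This step was introduced for computational convenience. In their simulations, however, CA-MOD is markedly more powerful than MOD against covariance shifts and about equally powerful against mean shifts. Their theory gives sufficient conditions for consistency, and does not rank the tests.

This leads us to ask whether the adjustment changes the detectable alternatives. We answer this for the normal mean and scale shifts of their Examples I and II.

- (I.) Against a change of scale, the adjustment improves the detection *rate*. There are alternatives against which CA-MOD is consistent while the power of MOD tends to the level.
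- (II.) Against a mean shift with $p=o(n)$, the two tests have the same sharp boundary. It is the same for every fixed quantile used as the distance threshold.
- (III.) Against a change of scale, the median is the unique best fixed quantile for CA-MOD, and there the test loses less than $1.3\%$ of the efficiency of the $F$ test.

The reason for (I) differs from the sparse-signal effect mentioned above. The maximum in MOD is attained at observations of unusual norm, whose differences carry almost no signal. The adjustment subtracts the average difference, which does carry the signal, from these extreme values. CA-MOD is thereby asymptotically equivalent to a test based on that average.

Section 2 defines the tests and states the results, and Section 3 discusses their scope. The supplementary material contains all proofs.

## 2 Methodology and theoretical results

### 2.1 Hypothesis Test

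Let $X_1,\dots,X_n\in\mathbb R^p$ be independent, and let $g_i\in\{1,2\}$ be the sample containing $X_i$. Sample $k$ has size $n_k$ and distribution $F_k$, where
$$F_1=N(0,I_p),\qquad F_2=N\{\mu,(1+\delta)I_p\}.$$
We test $H_0:\mu=0,\ \delta=0$.

Fix $\xi\in(0,1)$, and let $\hat\tau$ be the empirical $\xi$-quantile of the pairwise distances. Observations $i$ and $j$ are connected if $\|X_i-X_j\|\le\hat\tau$. Among the observations other than $i$, let $\hat\pi_{ik}$ be the fraction of sample $k$ connected to $i$, and let $\hat\pi_i$ be the overall fraction. Put $N_i=\{1/(n_{g_i}-1)+1/(n-n_{g_i})\}^{-1}$. The MOD statistic is
$$T=\max_iT_i^2,\qquad T_i=\frac{\sqrt{N_i}\,(\hat\pi_{i1}-\hat\pi_{i2})}{\{(1+1/n)\hat\pi_i(1-\hat\pi_i)\}^{1/2}}.$$
This is the statistic of Lan et al. (2026), because their correction $\hat p_{12}^{(i)}$ equals $-\hat\pi_i(1-\hat\pi_i)/n$.

Let $\hat p_0$ be the fraction of connected pairs. Let $\hat p_{12}$ be the average, over distinct $i,j,m$, of the product of the connection indicators of $(i,j)$ and $(i,m)$, each centered at $\hat p_0$. Put $\hat\rho=\hat p_{12}/\{\hat p_0(1-\hat p_0)-\hat p_{12}\}$. Their matrix $\hat\Sigma$ has unit diagonal and off-diagonal entries
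$$\hat\sigma_{ij}=\begin{cases}\hat\rho+(1-2\hat\rho)\dfrac{n-n_k}{(n-1)(n_k-1)},&g_i=g_j=k,\\[3mm] \Big\{\dfrac{(n_1-1)(n_2-1)}{n_1n_2}\Big\}^{1/2}\dfrac{(n+1)\hat\rho-1}{n-1},&g_i\ne g_j.\end{cases}\tag{1}$$
The CA-MOD statistic is
$$T^{adj}=\|\hat\Sigma^{-1/2}(T_1,\dots,T_n)^\top\|_\infty^2 .$$
We have reversed their sign of $T_i$ in sample 1, and changed $\hat\Sigma$ accordingly. Neither statistic is affected. An undefined statistic is set to zero, which happens with vanishing probability.

Each test rejects when its statistic exceeds the exact $(1-\alpha)$-quantile of its null distribution. Both statistics are location and scale invariant, so these quantiles can be simulated from $N(0,I_p)$.

With $N=n_1n_2/n$, we measure the signal by
$$\kappa_n=\frac{2N\|\mu\|^2}{3p},\qquad a_n=\|\mu\|^2\sqrt{\frac N{6p}},\qquad b_n=\delta\sqrt{\frac{Np}6},$$
and impose the following conditions.

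- (C1) $n_k/n\to\gamma_k\in(0,1)$ and $p\ge(\log n)^{12}$.
- (C2) $\kappa_n\to\kappa<\infty$ and $a_n+|b_n|=O(\sqrt{\log n})$.

Condition (C1) puts no upper bound on $p$. Condition (C2) specifies a range of local alternatives that contains all the boundaries below.

### 2.2 Maximum-of-Differences Test

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $\bar\Phi=1-\Phi$, and write $z_u=\Phi^{-1}(u)$. Let $\phi_r$ be the standard bivariate normal density with correlation $r$. Define
$$v=\Phi\bar\Phi,\qquad \eta=\frac{\phi}{\sqrt v},\qquad \mathcal C(s,s')=\int_0^{1/3}\phi_r(s,s')\,dr,\qquad\Gamma(s)=\frac{\mathcal C(s,s)}{v(s)}.$$
Let $S\sim N(s_0,1/3)$, where $s_0=2z_\xi/\sqrt3$, and denote its density by $f$.

The norm of $X_i$ determines a copy $S_i$ of $S$ with $\hat\pi_i\approx\Phi(S_i)$. Proposition 1 in the supplementary material splits $T_i$ into three terms. The first is a shift $(b_n\pm a_n)\eta(S_i)$. The second has variance $\Gamma(S_i)$ and is shared by all observations of similar norm. The third is a nearly independent normal variable with variance $\omega^2(S_i)$, where
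$$\omega^2=1-\Gamma+\kappa_n\eta^2.\tag{2}$$

To state the power, put
$$\kappa_*=\arcsin\tfrac13,\qquad B_n=\frac13\Big(\frac2\pi\Big)^{1/4}\frac{(\log n)^{1/2}}{(\log\log n)^{3/4}},$$
$$H(\theta,z)=\int_0^\infty y^5e^{-y}\cosh\big(\theta y+z\sqrt{2y}\big)\,dy.$$
Let $Z_1,Z_2$ be independent standard normal variables. Set $m_\xi=2$ if $\xi=1/2$ and $m_\xi=1$ otherwise, and define
$$\mathcal H(a,b)=\sum_{j=1}^{m_\xi}\{\gamma_1H(b+a,Z_j)+\gamma_2H(b-a,Z_j)\}.$$
Let $t_\alpha$ solve $E\exp\{-t_\alpha\mathcal H(0,0)\}=1-\alpha$.

**Theorem 1.** *Assume (C1)–(C2), and suppose that $a_n/B_n\to a$ and $b_n/B_n\to b$ for finite $a,b$.*

*(i) If $\kappa<\kappa_*$ and $a+|b|<1$, the power of MOD tends to $1-E\exp\{-t_\alpha\mathcal H(a,b)\}<1$.*

*(ii) If $\kappa>\kappa_*$ or $a+|b|>1$, the power of MOD tends to one.*

The limit in (i) does not involve $\kappa$, and it equals $\alpha$ when $a=b=0$. The constant $\kappa_*$ is the minimum of $\Gamma/\eta^2$. Thus a mean shift becomes visible in (2) only when the variance that it adds exceeds the shared variance.

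### 2.3 Covariance-Adjusted Maximum-of-Differences Test

Put $\rho=\operatorname{var}\{\Phi(S)\}/Ev(S)$ and $\bar\eta=E\eta(S)$, and let $\nu=\eta f/\bar\eta$, which is a probability density. Define $e(\xi)$ by
$$\frac1{e(\xi)}=3\int_0^{1/3}\Xi(r)\,dr,\qquad\Xi(r)=\iint\frac{\phi_r(s,s')}{\phi(s)\phi(s')}\,\nu(s)\nu(s')\,ds\,ds'.\tag{3}$$

**Theorem 2.** *Assume (C1)–(C2).*

*(i) Suppose that $\kappa<\kappa_*$, $a_n\to a$ and $b_n\to b$ for finite $a,b$. Let $Y\sim N[b,\{3e(\xi)\}^{-1}]$. Then*
$$\frac{\sqrt{(1-\rho)T^{adj}}-\sqrt{2\log n}}{\bar\eta}\ \to_d\ \max\big\{|Y+(1-\sqrt2\gamma_2)a|,\ |Y-(1-\sqrt2\gamma_1)a|\big\}.$$
*The power of CA-MOD tends to the probability that this maximum exceeds $z_{1-\alpha/2}/\sqrt{3e(\xi)}$.*

*(ii) If $\kappa>\kappa_*$ or $a_n+|b_n|\to\infty$, the power of CA-MOD tends to one.*

In Theorem 2 the signals are not divided by $B_n$. Hence, if $\kappa<\kappa_*$ and $1\ll a_n+|b_n|\ll B_n$, CA-MOD is consistent while the power of MOD tends to $\alpha$. We illustrate the comparison with two examples.

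*Example I: mean shift.* Let $\delta=0$ and $p=o(n)$. Then $a_n=\frac32\kappa_n\sqrt{p/(6N)}\to0$. For both tests and every $\xi$, the power tends to $\alpha$ or to one according as
$$\lim\frac{N\|\mu\|^2}p\quad\text{is below or above}\quad\frac32\arcsin\frac13=0.5097\ldots.$$
The sufficient condition of Lan et al. (2026) asks for $\|\mu\|^2$ of order $(p\log n/n)^{1/2}$. This exceeds the boundary by a factor of order $(n\log n/p)^{1/2}$. On the other hand, the test of Bai and Saranadasa (1996) has nontrivial power when $\|\mu\|^2$ is of order $\sqrt p/N$, so both tests lose a factor $\sqrt p$.

*Example II: scale shift.* Let $\mu=0$. The boundary for consistency of MOD is
$$Np\,\delta^2=\frac23\sqrt{\frac2\pi}\,\frac{\log n}{(\log\log n)^{3/2}}.$$
Now suppose that $\delta\sqrt{Np/2}\to h$. The $F$ test comparing the two within-sample sums of squares has limiting power $P(|Z_1+h|>z_{1-\alpha/2})$. The limiting power of MOD is $\alpha$, and that of CA-MOD is
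$$P\big(|Z_1+h\sqrt{e(\xi)}|>z_{1-\alpha/2}\big).$$
Their Pitman efficiencies relative to the $F$ test are therefore $0$ and $e(\xi)$.

**Remark 1:** Exact critical values are needed for this comparison. Under $H_0$, Theorem 2 gives $T^{adj}/(2\log n)\to1/(1-\rho)$ in probability. At the median, $\rho=\arcsin(1/4)/\arccos(1/4)\approx0.19$. Hence the extreme value limit in Theorem 3 of Lan et al. (2026) does not hold in this model. Their argument treats $\hat\pi_i$ as consistent for a common probability, whereas it estimates $\Phi(S_i)$. We use none of their limit theorems.

### 2.4 Tuning Parameter Selection

Lan et al. (2026) recommend the median after maximizing a signal-to-noise criterion for MOD. By Theorem 1, the boundaries of MOD do not depend on $\xi$. For CA-MOD, the following result justifies their choice.

**Theorem 3.** *The efficiency $e(\xi)$ is a strictly decreasing function of $|\xi-1/2|$, and $e(1/2)>0.987$.*

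## 3 Concluding remarks

Covariance adjustment turns a test of efficiency zero against a change of scale into a nearly efficient one. When $p=o(n)$, it leaves the mean-shift boundary unchanged. This agrees with the pattern in the simulations of Lan et al. (2026). The agreement is qualitative, since their simulated covariance shift has rank one and our limits involve iterated logarithms.

Three questions remain open. The first is the power on the boundaries $\kappa=\kappa_*$ and $a+|b|=1$ of Theorem 1. The second is whether permutation critical values give the same limits. The third is the extension to more than two samples and to nonisotropic data.

## Supplementary material

Section S.1 gives three lemmas, Section S.2 proves a Gaussian approximation for the $T_i$, and Section S.3 proves the theorems. Throughout, $\ell=\log n$ and $\varepsilon=\ell^{-4}$. Constants $C$ may change from line to line, and "whp" means with probability tending to one.

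### Section S.1: Lemmas

Let $\psi_{d,\lambda}$ and $\Psi_{d,\lambda}$ be the density and distribution function of the noncentral $\chi^2_d(\lambda)$ law. Its Poisson mixture representation gives $\partial_\lambda\Psi_{d,\lambda}=-\psi_{d+2,\lambda}$.

**Lemma 1.** *Let $0\le\lambda\le2d$, $|s|\le d^{1/6}$ and $y=d+\lambda+s\sqrt{2d+4\lambda}$. Uniformly as $d\to\infty$, each of*
$$\frac{\Psi_{d,\lambda}(y)}{\Phi(s)},\qquad\frac{1-\Psi_{d,\lambda}(y)}{\bar\Phi(s)},\qquad\frac{\sqrt{2d+4\lambda}\,\psi_{d,\lambda}(y)}{\phi(s)}$$
*equals $1+O\{(1+|s|^3)/\sqrt d\}$.*

*Proof.* The first two claims are Cramér's theorem (Petrov, 1975, Chapter VIII) for $d$ independent copies of $(Z_1+\sqrt{\lambda/d})^2$. These have variance at least 2 and a uniformly bounded exponential moment.

For the third, let $\Lambda(h)=-\frac d2\log(1-2h)+\lambda h/(1-2h)$, and tilt the law by the solution $h=O(|s|/\sqrt d)$ of $\Lambda'(h)=y$. Taylor expansion gives $\Lambda(h)-hy=-s^2/2+O(|s|^3/\sqrt d)$ and $\Lambda''(h)=(2d+4\lambda)\{1+O(|h|)\}$. The tilted characteristic function is bounded by $(1+u^2/C)^{-d/4}$. Fourier inversion then shows that the tilted density at its mean $y$ is $\{2\pi\Lambda''(h)\}^{-1/2}\{1+O(d^{-1/2})\}$. ∎

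**Lemma 2.** *Assume (C1), and let $\Theta$ be uniform on the unit sphere of $\mathbb R^d$, where $d=p-1$. Let $\mathbf e,\mathbf e'$ be unit vectors with $|\mathbf e^\top\mathbf e'|\le\ell/\sqrt p$, and let $u,u'=O(\sqrt\ell)$. Then*
$$P(\sqrt d\,\mathbf e^\top\Theta\le u)=\Phi(u)+O\{\varepsilon v(u)\}.$$
*Moreover, the indicators of $\{\sqrt d\,\mathbf e^\top\Theta\le u\}$ and $\{\sqrt d\,\mathbf e'^\top\Theta\le u'\}$ have correlation $O(\varepsilon)$.*

*Proof.* By changing signs, assume that $u,u'\le0$. Two orthonormal coordinates of $\sqrt d\,\Theta$ have density $\frac{d-2}{2\pi d}(1-\|z\|^2/d)_+^{(d-4)/2}$. Hence, on $\|z\|\le C\sqrt\ell$, our two projections have density $\phi(z_1)\phi(z_2)\{1+O(\ell^2/\sqrt p)\}$. For large $C$, both laws put mass $o\{\varepsilon\Phi(u)\Phi(u')\}$ outside this disk. The joint and marginal probabilities thus equal their independent normal counterparts up to factors $1+O(\varepsilon)$. ∎

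Let $U_1,\dots,U_n$ be independent standard normal variables. Put $c_j=\sqrt N/n_1$ if $g_j=1$ and $c_j=-\sqrt N/n_2$ otherwise, so that $\sum_jc_j^2=1$. Define
$$\Pi_s(u)=\Phi\Big(\frac{\sqrt3s-u}{\sqrt2}\Big),\qquad Z_n(s)=\frac{\sum_jc_j\{\Pi_s(U_j)-\Phi(s)\}}{\sqrt{\mathcal C(s,s)}}.$$
Here $\Pi_s(U_1)$ is the conditional probability that $(U_1+\sqrt2Z_1)/\sqrt3\le s$, with $Z_1$ independent of $U_1$. Its mean is $\Phi(s)$. By the identity of Plackett (1954), its covariance function is $\mathcal C$.

**Lemma 3.** *(a) The functions $\Gamma$ and $\eta$ are smooth, positive and even, and $\Gamma\le1/3$. As $|s|\to\infty$,*
$$\Gamma(s)\sim\frac{4e^{-s^2/4}}{3\sqrt\pi\,|s|},\qquad\frac{\eta(s)}{\Gamma(s)}\sim\frac34\Big(\frac\pi2\Big)^{1/4}|s|^{3/2}.$$
*The function $J=\Gamma/\eta^2$ increases in $|s|$ from $\kappa_*$ to infinity.*

*(b) For all $s'$ and $0<h\le1$, we have $E\sup_{|s-s'|\le h}|Z_n(s)-Z_n(s')|^2\le Ch^2$. Consequently $E\sup_{|s-s'|\le1}Z_n^2(s)\le C$ and $\sup_s\sqrt{\Gamma(s)}|Z_n(s)|=O_p(1)$.*

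*(c) If $s_n\to\infty$ and $s_n^2=O(\log\ell)$, then $\{Z_n(s_n),Z_n(-s_n)\}\to_d(Z_1,Z_2)$.*

*Proof.* (a) By the Hermite expansion, applying the same function to two normal variables of correlation $r\ge0$ gives correlation at most $r$. Hence $\Gamma\le1/3$. Next,
$$\mathcal C(s,s)=\int_0^{1/3}\frac{e^{-s^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\sim\frac{2\sqrt2}{3\pi s^2}e^{-3s^2/4}$$
by Laplace's method at $r=1/3$. Together with $v(s)\sim\phi(s)/|s|$, this gives both asymptotic formulas. Finally, $J(s)=\int_0^{1/3}e^{rs^2/(1+r)}(1-r^2)^{-1/2}dr$.

(b) Give $r$ the density proportional to $\phi_r(s,s)$ on $[0,1/3]$. Then
$$EZ_n'(s)^2=\partial_s\partial_{s'}\log\mathcal C(s,s')\big|_{s'=s}=E\frac r{1-r^2}+s^2\operatorname{var}\frac1{1+r}.$$
The variable $1/(1+r)-3/4$ has density proportional to $e^{-s^2x}$ on $[0,1/4]$, up to factors bounded above and below. Its variance is thus $O(1\wedge s^{-4})$, and so $EZ_n'(s)^2\le C$. The Cauchy–Schwarz inequality gives the first bound. The others follow from $EZ_n^2(s)=1$ and summation over unit intervals.

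(c) The summands are $O(n^{-1/2}\ell^C)$, so Lindeberg's condition holds. Also $\mathcal C(s,-s)\le e^{-s^2}=o\{\mathcal C(s,s)\}$. ∎

### Section S.2: Gaussian Approximation

Rotate the coordinates so that $\mu$ lies along the first axis, and put $\sigma_1^2=1$ and $\sigma_2^2=1+\delta$. Then
$$X_i=\big(\|\mu\|I(g_i=2)+\sigma_{g_i}V_i,\ \sigma_{g_i}R_i\Theta_i\big),$$
where $V_i\sim N(0,1)$, $R_i^2\sim\chi^2_{p-1}$ and the uniform directions $\Theta_i$ are all independent. From now on,
$$U_i=\Phi^{-1}\{\Psi_{p-1,0}(R_i^2)\},\qquad S_i=s_0-U_i/\sqrt3,\qquad v_i=v(S_i).$$
With $\theta_1=b_n+a_n$ and $\theta_2=b_n-a_n$, define
$$M_i=\theta_{g_i}\eta(S_i)+\sqrt{\Gamma(S_i)}\,Z_n(S_i).$$

**Proposition 1.** *Under (C1)–(C2), there are variables $\zeta_i$ such that $\max_i|T_i-M_i-\zeta_i|=O_p(1/\ell)$ and the following hold.*

*(a) Let $I_1,\dots,I_n$ be intervals, possibly unbounded, determined by $U_1,\dots,U_n$. Let $q_i$ be the $N\{0,\omega^2(S_i)\}$ measure of the complement of $I_i$. Then*
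$$P(\zeta_i\in I_i\text{ for all }i)-E\prod_i(1-q_i)\to0.$$

*(b) The average of the $\zeta_i$ over either sample is $o_p(1)$, and $\max_i|T_i|=O_p(\sqrt\ell)$.*

*(c) $\hat\rho=\rho+O_p(\varepsilon)$, and $0<\rho\le1/3$.*

*Proof.* Call $i$ regular if $|U_i|,|V_i|\le\sqrt{3\ell}$. An index is irregular with probability $O(n^{-3/2})$, so whp all indices are regular. For regular $i$ we have $v_i\ge n^{-3/5}$, and Lemma 1 gives $R_i^2=p+\sqrt{2p}\,U_i+O(\ell)$. By (C2),
$$\|\mu\|^2+p|\delta|+\|\mu\|\sqrt\ell=O(\sqrt{p\ell/n}).\tag{S.1}$$
Let $\tau$ be the population $\xi$-quantile of the distance under $H_0$. Then $\tau^2=2p+\sqrt{8p}\,z_\xi+O(1)$. Call $\tau'$ admissible if $|\tau'^2-\tau^2|\le\sqrt p\,n^{-1/3}$.

At threshold $\tau'$, the numerator of $T_i$ is
$$D_i(\tau')=\sum_{j\ne i}c_{ij}I(\|X_i-X_j\|\le\tau'),$$
where $c_{ij}=c_j\{1+O(1/n)\}$ and $\sum_jc_{ij}^2=1$. We proceed in four steps.

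**Step I.** We compute $\pi_{ik}$, the $F_k$-probability of the ball with center $X_i$ and radius $\tau'$, for regular $i$ and admissible $\tau'$. For $u\in[0,1]$, the $N\{u\mu,(1+u\delta)I_p\}$ probability of this ball is $\Psi_{p,\lambda_u}(y_u)$, where
$$\lambda_u=\frac{\|X_i-u\mu\|^2}{1+u\delta},\qquad y_u=\frac{\tau'^2}{1+u\delta}.$$
The standardized argument in Lemma 1 is $S_i+O(\ell^{-5})$, for both $d=p$ and $d=p+2$. Hence
$$\pi_{ik}=\Phi(S_i)+O(\varepsilon v_i).\tag{S.2}$$
The derivative of the probability in $u$ is $\psi_{p,\lambda_u}(y_u)y_u'-\psi_{p+2,\lambda_u}(y_u)\lambda_u'$. By Lemma 1 and (S.1), it equals
$$\frac{\phi(S_i)}{\sqrt{6p}}\big\{-p\delta-2u\|\mu\|^2+2\mu^\top X_i+O(\varepsilon\sqrt{p\ell/n})\big\}.$$
Integrating over $u$ yields
$$\sqrt{N_i}(\pi_{i1}-\pi_{i2})=\phi(S_i)\big\{\theta_{g_i}-\sqrt{\kappa_n}V_i+O(\varepsilon\sqrt\ell)\big\}.\tag{S.3}$$

**Step II.** We replace $\hat\tau$ by $\tau$. At the two extreme admissible thresholds, the null connection probability differs from $\xi$ by at least $n^{-1/3}/C$. Every squared distance is a scaled noncentral chi-square variable. So, by Lemma 1 and (S.1), the alternative changes these probabilities by $O(\sqrt{\ell/n})$. The fraction of connected pairs has variance $O(1/n)$. Thus $\hat\tau$ is admissible whp.

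Given $X_i$, the indicators in $D_i$ are independent. Apply Bernstein's inequality and (S.2) at the extreme thresholds, and use monotonicity between them. Whp, for all $i$,
$$\hat\pi_i=\Phi(S_i)+O(\varepsilon v_i).\tag{S.4}$$

Cover the admissible values of $\tau'^2$ by a grid of mesh of order $\sqrt p/n$. At a grid point, $D_i(\tau')-D_i(\tau)$ has conditional mean $O(\varepsilon\sqrt{\ell v_i})$ by (S.3), and conditional variance $O(\varepsilon v_i)$ by (S.2). By Bernstein's inequality, whp these differences are $O(\sqrt{\varepsilon\ell v_i})$ for all $i$ and all grid points. By Lemma 1, the shell between consecutive grid radii has probability $O(1/n)$. Hence whp no such shell contains more than $\ell$ observations. It follows that
$$\max_i|D_i(\hat\tau)-D_i(\tau)|/\sqrt{v_i}=O_p(1/\ell).\tag{S.5}$$

Moreover, $\hat p_0=n^{-1}\sum_i\hat\pi_i$ and $\hat p_{12}=n^{-1}\sum_i(\hat\pi_i-\hat p_0)^2+O(1/n)$. Since $E\Phi(S)=\xi$, we have $\xi(1-\xi)=\operatorname{var}\{\Phi(S)\}+Ev(S)$. Thus (S.4) gives $\hat\rho=\rho+O_p(\varepsilon)$. The variance of $\Phi(S)$ is the covariance of the indicators that two standard normal variables of correlation $1/4$ lie below $z_\xi$. It is positive and at most $\xi(1-\xi)/4$, which proves (c).

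**Step III.** We condition on $\mathcal F=\sigma(U_j,V_j:j\le n)$. Let $A_{ij}=I(\|X_i-X_j\|\le\tau)$ and $\Pi_{ij}=E(A_{ij}\mid\mathcal F)$. Expanding the squared distance gives
$$A_{ij}=I(-\sqrt{p-1}\,\Theta_i^\top\Theta_j\le u_{ij})$$
for an $\mathcal F$-measurable $u_{ij}$. For regular $i,j$, we have $u_{ij}=(\sqrt3S_i-U_j)/\sqrt2+O(\ell^{-5})$. By Lemma 2,
$$\Delta_{ij}:=\Pi_{ij}-\Pi_{S_i}(U_j)=O\big[\varepsilon\,\Pi_{S_i}(U_j)\{1-\Pi_{S_i}(U_j)\}\big].$$

Write $E_i$ for expectation given $(U_i,V_i)$. Then $E_i\Pi_{ij}=\pi_{ig_j}$ and
$$E_i\big[\Pi_{S_i}(U_j)\{1-\Pi_{S_i}(U_j)\}\big]=v_i\{1-\Gamma(S_i)\}.$$
For regular $i$, it follows that $E_i\Delta_{ij}^2\le C\varepsilon^2v_i+Cn^{-3/2}\le C\varepsilon^2v_i$. We decompose
$$E\{D_i(\tau)\mid\mathcal F\}=\sqrt{N_i}(\pi_{i1}-\pi_{i2})+\sum_{j\ne i}c_{ij}\{\Pi_{S_i}(U_j)-\Phi(S_i)\}+\sum_{j\ne i}c_{ij}(\Delta_{ij}-E_i\Delta_{ij}).$$
The first term is given by (S.3). The second is $\sqrt{v_i\Gamma(S_i)}Z_n(S_i)+O(n^{-1/2})$. By Bernstein's inequality, whp the third is $O(\varepsilon\sqrt{\ell v_i})$ for all $i$. The same inequality shows that whp, for all $i$,
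$$\varsigma_i^2:=\sum_{j\ne i}c_{ij}^2\Pi_{ij}(1-\Pi_{ij})=v_i\{1-\Gamma(S_i)\}\{1+O(\varepsilon)\}.\tag{S.6}$$

Define
$$\zeta_i'=\varsigma_i^{-1}\sum_{j\ne i}c_{ij}(A_{ij}-\Pi_{ij}),\qquad\zeta_i=\sqrt{1-\Gamma(S_i)}\,\zeta_i'-\sqrt{\kappa_n}\,\eta(S_i)V_i.$$
For the rest of the proof, we work on the $\mathcal F$-measurable event that all indices are regular and (S.6) holds. By rotation invariance, the summands of $\zeta_i'$ are independent given $\mathcal F$. They are $O(n^{-1/5})$, so $\max_i|\zeta_i'|=O_p(\sqrt\ell)$. Also $\max_i|M_i|=O_p(\sqrt\ell)$ by (C2) and Lemma 3(b). Combining these bounds with (S.3)–(S.6) gives the expansion of $T_i$ and the bound on $\max_i|T_i|$.

Indicators of distinct edges are pairwise independent given $\mathcal F$, again by rotation invariance. Hence $\operatorname{cov}(\zeta_i',\zeta_j'\mid\mathcal F)=O(n^{-2/5})$ for $i\ne j$. Chebyshev's inequality completes the proof of (b).

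**Step IV.** We prove (a) by combining the Bonferroni inequalities with a normal approximation, as in Cai et al. (2013). We use the following consequence of Theorem 1.1 of Zaitsev (1987). Let $W$ be a sum of independent centered vectors in $\mathbb R^m$ of norm at most $\beta$, and let $W'$ be centered normal with the same covariance. For every Borel set $A$ with $h$-neighborhood $A^h$,
$$P(W\in A)\le P(W'\in A^h)+C_me^{-h/(C_m\beta)},$$
and the same holds with $W$ and $W'$ interchanged.

Fix $m$ and a set $\mathcal J$ of $m$ indices. Condition on $\mathcal F$ and on $\Theta_i$, $i\in\mathcal J$. Except with probability $O(e^{-\ell^2/C})$, these directions have pairwise inner products at most $\ell/\sqrt p$ in absolute value. Delete the terms with $j\in\mathcal J$ from $(\zeta_i')_{i\in\mathcal J}$, which changes this vector by $O(n^{-1/5})$. What remains is a sum over $j$ of independent centered vectors of norm $O(n^{-1/5})$. By Lemma 2 and the Cauchy–Schwarz inequality, its covariance is $I_m+O(\varepsilon)$.

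A centered normal vector with this covariance can be coupled to within $O(\varepsilon\ell)$ of a standard one, except with probability $O(e^{-\ell^2/C})$. Zaitsev's inequalities therefore compare $(\zeta_i')_{i\in\mathcal J}$ with $N(0,I_m)$, using $h=\ell^{-2}$ and an error $O(e^{-\ell^2/C})$.

Let $I_i'$ be $\mathcal F$-measurable intervals whose complements have standard normal measures $q_i'$. Moving the endpoint of a half-line by $\ell^{-2}$ multiplies its normal measure by $1+O(1/\ell)$, up to an additive error $O(e^{-\ell^2/C})$. Thus, uniformly in $\mathcal J$ and in the intervals,
$$P(\zeta_i'\notin I_i'\text{ for all }i\in\mathcal J\mid\mathcal F)=\{1+O(1/\ell)\}\prod_{i\in\mathcal J}q_i'+O(e^{-\ell^2/C}).$$
The additive errors remain negligible when summed over all $\mathcal J$ of size $m$.

Fix $L>0$. If $\sum_iq_i'\le L+1$, the Bonferroni inequalities give
$$\Big|P(\zeta_i'\in I_i'\text{ for all }i\mid\mathcal F)-\prod_i(1-q_i')\Big|\le\frac{2(L+1)^m}{m!}+o(1).$$
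Otherwise, apply this bound to a subset of indices whose $q_i'$ sum to a number in $[L,L+1]$. Both terms on the left are then at most $e^{-L}+2(L+1)^m/m!+o(1)$. Letting $n$, $m$ and $L$ tend to infinity in this order shows that the difference tends to zero uniformly.

Finally, choose $I_i'$ so that $\{\zeta_i'\in I_i'\}=\{\zeta_i\in I_i\}$. Integrating out the independent variables $V_i$ turns $\prod_i(1-q_i')$ into $\prod_i(1-q_i)$, which proves (a). ∎

We record one consequence. Suppose that a set $\mathcal A$ of indices, determined by the $U_j$, has at least $n/\ell^C$ elements whp. Suppose also that $\omega(S_i)=\omega_n+O(1/\ell)$ on $\mathcal A$ for a deterministic $\omega_n$. Part (a), applied to half-lines, and the normal tail formula give
$$\max_{i\in\mathcal A}\zeta_i=\omega_n\sqrt{2\ell}+o_p(1),\qquad\min_{i\in\mathcal A}\zeta_i=-\omega_n\sqrt{2\ell}+o_p(1).\tag{S.7}$$

### Section S.3: Proof of Theorems

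#### S.3.1 Proof of Theorem 1

Assume $s_0\ge0$. For $s_0<0$, interchange the roles of $s$ and $-s$ below. Put $y(s)=\ell\,\Gamma(s)$, and choose $s_n>0$ with $y(s_n)=1$. Lemma 3(a) gives
$$s_n^2\sim4\log\ell,\qquad\sqrt{2\ell}\,B_n\eta(s_n)\to1,\qquad y(s)\asymp\frac{1+s_n}{1+|s|}e^{(s_n^2-s^2)/4},\tag{S.8}$$
the last relation uniformly in $s$. For $t>0$, define $x=x_n(t)$ by
$$4n\bar\Phi(x)f(s_n)/s_n=t.$$
Then $x=\sqrt{2\ell}+o(1)$, and $\bar\Phi(x+u/\sqrt{2\ell})\sim e^{-u}\bar\Phi(x)$ uniformly for bounded $u$. We apply Proposition 1(a) with $I_i=[-x-M_i,\,x-M_i]$, so that
$$q_i=\bar\Phi\Big\{\frac{x-M_i}{\omega(S_i)}\Big\}+\bar\Phi\Big\{\frac{x+M_i}{\omega(S_i)}\Big\}.$$

**Step I.** We evaluate $\sum q_i$ over the two windows $S_i=\pm(s_n+w/s_n)$, $|w|\le W$, for fixed $W$. Uniformly on these windows, Lemma 3 gives
$$y(s)\to e^{-w/2},\quad\sqrt{2\ell}\,B_n\eta(s)\to e^{-w/2},\quad\ell\,\eta^2(s)\to0,\quad Z_n(s)=Z_n(\pm s_n)+o_p(1).$$
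Write $\vartheta_1=b+a$, $\vartheta_2=b-a$ and $y=e^{-w/2}$. Then
$$q_i=2\bar\Phi(x)e^{-y}\cosh\big\{\vartheta_{g_i}y+Z_n(\pm s_n)\sqrt{2y}\big\}\{1+o_p(1)\}.$$

On the positive window, $f(s)/f(s_n)\to e^{-3w}$. Since $nf(s_n)/s_n\to\infty$, the counting measure of the values of $w$ in sample $k$, divided by $nf(s_n)/s_n$, converges weakly in probability to $\gamma_ke^{-3w}dw$. The same holds for the negative window if $s_0=0$. If $s_0>0$, its limit is zero, because $f(-s_n)/f(s_n)\to0$.

Changing variables from $w$ to $y$ and using Lemma 3(c), we obtain
$$\sum_{\text{windows}}q_i\to_d t\,\mathcal H_W(a,b).\tag{S.9}$$
Here $\mathcal H_W$ is $\mathcal H$ with its integrals restricted to $[e^{-W/2},e^{W/2}]$.

**Step II.** We show that the other observations are negligible in case (i). Define $\epsilon_0>0$ by $4\epsilon_0=1-\max(\kappa/\kappa_*,\,a+|b|)$. For $L\ge1$, let $\mathcal E$ be the event that
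$$|Z_n(s)|\sqrt{2y(s)}\le\epsilon_0y(s)+L\quad\text{for all }s.$$
A violation at $s$ forces $Z_n^2(s)\ge\epsilon_0L+\frac12\epsilon_0^2\max\{y(s),1/y(s)\}$. By (S.8), this maximum is at least $e^j/C$ when $\big||s|-s_n\big|\ge j$. Lemma 3(b) and Markov's inequality give
$$P(\mathcal E^c)\le\sum_{j\ge0}\frac C{L+e^j},$$
which tends to zero as $L\to\infty$, uniformly in large $n$.

Put $Q(s)=\sqrt{2\ell}\,(a_n+|b_n|)\eta(s)/y(s)$. By (S.8),
$$Q(s)=\{a+|b|+o(1)\}\frac{(\eta/\Gamma)(s)}{(\eta/\Gamma)(s_n)}.$$
On bounded sets, $Q\to0$ and $\kappa_n/J\le\kappa/\kappa_*+o(1)$. For $s_1\le|s|\le s_n$ with $s_1$ a large constant, Lemma 3(a) makes $\kappa_n/J$ arbitrarily small, and bounds $Q$ by a number arbitrarily close to $a+|b|$. Hence, for large $n$,
$$\kappa_n/J+Q\le1-3\epsilon_0\quad\text{on }[-s_n,s_n].$$
Outside this interval, both $y$ and $yQ$ are bounded.

On $\mathcal E$ we have $x-|M_i|\ge(1-\epsilon_0)\sqrt{2\ell}$, because $y\le\ell/3$ and $B_n=o(\sqrt\ell)$. Also $1-\omega^2=\Gamma(1-\kappa_n/J)\ge0$ and $1/\omega\ge1+(1-\omega^2)/2$. Evaluating all functions at $S_i$, we find
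$$\sqrt{2\ell}\Big(\frac{x-|M_i|}{\omega}-x\Big)\ge y\Big(1-\frac{\kappa_n}J-Q-2\epsilon_0\Big)-L\ge\epsilon_0y-L-C.$$
Consequently, on $\mathcal E$,
$$q_i\le C_L\bar\Phi(x)e^{-\epsilon_0y(S_i)/2}\quad\text{for all }i.\tag{S.10}$$

For $|s|\le s_n$, put $d=s_n^2-s^2\ge s_n(s_n-|s|)$. Then $f(s)\le f(s_n)e^{3d/2}$ and $y(s)\ge e^{d/4}/C$, so
$$e^{-\epsilon_0y(s)/2}f(s)\le Cf(s_n)e^{-d}.$$
For $|s|>s_n$, use the normal tail bound for $f$. The integral of $e^{-\epsilon_0y/2}f$ outside the windows is therefore at most $Ce^{-W}f(s_n)/s_n$. By (S.10),
$$E\Big\{I(\mathcal E)\sum_{\text{outside}}q_i\Big\}\le C_L\,t\,e^{-W}.$$

**Step III.** We deduce the power. In case (i), (S.10) gives $\max_iq_i\to0$ on $\mathcal E$. Let $n$, $W$ and $L$ tend to infinity in this order. Steps I and II yield $E\prod_i(1-q_i)\to Ee^{-t\mathcal H(a,b)}$. The error $O_p(1/\ell)$ in Proposition 1 corresponds to multiplying $t$ by $1+o_p(1)$, and the limit is continuous in $t$. Hence
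$$P\{\sqrt T\le x_n(t)\}\to Ee^{-t\mathcal H(a,b)}.\tag{S.11}$$
Under $H_0$, this limit decreases continuously and strictly from one to zero. The exact critical value of $\sqrt T$ is thus $x_n\{t_\alpha+o(1)\}$. Since $\mathcal H(a,b)<\infty$ when $a+|b|<1$, part (i) follows.

If $a+|b|>1$, then $\mathcal H_W(a,b)\to\infty$ almost surely as $W\to\infty$. Step I holds for every finite $\kappa$. So (S.9) and $1-q_i\le e^{-q_i}$ give $P\{\sqrt T\le x_n(t)\}\to0$ for every $t$.

If $\kappa>\kappa_*$, then $\lim\omega(0)>1$. Let $\mathcal A=\{i:g_i=1,\ |S_i|\le1/\ell\}$. By (C2) and Lemma 3(b), the $M_i$ with $i\in\mathcal A$ agree up to $o_p(1)$. Therefore (S.7) gives
$$\tfrac12\Big(\max_{i\in\mathcal A}T_i-\min_{i\in\mathcal A}T_i\Big)=\omega(0)\sqrt{2\ell}+o_p(1).\tag{S.12}$$
The left side is at most $\sqrt T$, which completes the proof. ∎

#### S.3.2 Proof of Theorem 2

**Step I.** We compute the effect of $\hat\Sigma^{-1/2}$. By (1), vectors that are supported on one sample and sum to zero are eigenvectors of $\hat\Sigma$, with eigenvalue $1-\hat\rho+O(1/n)$. Their orthogonal complement is spanned by the two normalized sample indicators.

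Put $\hat\gamma_k=n_k/n$, $\mathbf e=(\sqrt{\hat\gamma_1},\sqrt{\hat\gamma_2})^\top$ and $\mathbf e_\perp=(\sqrt{\hat\gamma_2},-\sqrt{\hat\gamma_1})^\top$. In the indicator basis, $\hat\Sigma$ acts as $n\hat\rho\,\mathbf e\mathbf e^\top+G+O(1/n)$, where $G$ is symmetric and
$$G_{kk}=1-\hat\rho+(1-2\hat\rho)(1-\hat\gamma_k),\qquad G_{12}=-\sqrt{\hat\gamma_1\hat\gamma_2}\Big(1-2\hat\rho+\frac{\hat\rho}{2\hat\gamma_1\hat\gamma_2}\Big).$$
Direct calculation gives $\mathbf e_\perp^\top G\mathbf e_\perp=2(1-\hat\rho)$.

By Proposition 1(c), whp $\hat\rho$ is bounded away from zero and one. This $2\times2$ matrix then has eigenvalues $n\hat\rho+O(1)$ and $2(1-\hat\rho)+O(1/n)$, with eigenvectors within $O(1/n)$ of $\mathbf e$ and $\mathbf e_\perp$. Its inverse square root is $\{2(1-\hat\rho)\}^{-1/2}\mathbf e_\perp\mathbf e_\perp^\top+O(n^{-1/2})$.

Let $\bar T_k$ be the average of the $T_i$ over sample $k$, and let $\bar T$ be the overall average. Using Proposition 1(b) and (c), we conclude that
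$$\sqrt{(1-\rho)T^{adj}}=\max_i|T_i-L_{g_i}|+o_p(1),\qquad L_k=\bar T_k-\frac{\bar T_k-\bar T}{\sqrt2}.\tag{S.13}$$

**Step II.** We evaluate $L_k$. By Lemma 3(b), the process $\sqrt\Gamma Z_n$ is uniformly bounded in probability and asymptotically equicontinuous on compact sets. The empirical law of the $S_i$ in each sample converges to $f$, and the sample averages of $\eta(S_i)$ are $\bar\eta+O_p(n^{-1/2})$. Proposition 1(b) therefore gives
$$\bar T_k=\bar\eta(\theta_k+Y_n)+o_p(1),\qquad Y_n=\frac1{\bar\eta}\int\sqrt{\Gamma(s)}Z_n(s)f(s)\,ds.$$
Here $Y_n=\sum_jc_j\chi(U_j)$ for a fixed centered function $\chi$, whose variance is
$$\frac1{\bar\eta^2}\iint\frac{\mathcal C(s,s')}{\sqrt{v(s)v(s')}}f(s)f(s')\,ds\,ds'=\frac1{3e(\xi)}.$$
This is finite because $\Gamma\le1/3$. Hence $Y_n\to_dN[0,\{3e(\xi)\}^{-1}]$. Substituting in (S.13), we get
$$\begin{aligned}L_1/\bar\eta&=Y_n+b_n+(1-\sqrt2\hat\gamma_2)a_n+o_p(1),\\ L_2/\bar\eta&=Y_n+b_n-(1-\sqrt2\hat\gamma_1)a_n+o_p(1).\end{aligned}\tag{S.14}$$

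**Step III.** We locate the extremes. Take $s_n$ from (S.8), and consider the indices in sample $k$ with $s_n\le S_i\le s_n+1/s_n$. Whp there are at least $n/\ell^C$ of them. On this set $\eta(S_i)=O(s_n^{3/2}/\ell)$. So (C2) and Lemma 3 give $M_i=o_p(1)$ and $\omega(S_i)=1+O(1/\ell)$ uniformly. By (S.7), each sample contains values of $T_i$ equal to $\sqrt{2\ell}+o_p(1)$ and to $-\sqrt{2\ell}+o_p(1)$. Thus
$$\max_i|T_i-L_{g_i}|\ge\sqrt{2\ell}+\max_k|L_k|+o_p(1).\tag{S.15}$$

In case (i), both $a_n/B_n$ and $b_n/B_n$ tend to zero. Then (S.11) gives $\max_i|T_i|=\sqrt{2\ell}+o_p(1)$, so equality holds in (S.15). Together with (S.13) and (S.14), this proves the stated convergence. Applying it under $H_0$ shows that the critical value of $\sqrt{(1-\rho)T^{adj}}$ is
$$\sqrt{2\ell}+\bar\eta\,z_{1-\alpha/2}/\sqrt{3e(\xi)}+o(1).$$
The limit distribution is continuous, so the power formula follows.

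If $a_n+|b_n|\to\infty$, then (S.14) gives $\max_k|L_k|\to\infty$ in probability, since $L_1-L_2=(2-\sqrt2)\bar\eta\,a_n+o_p(1)$. Consistency follows from (S.15). If $\kappa>\kappa_*$, it follows from (S.12), whose left side is also at most $\max_i|T_i-L_{g_i}|$. ∎

#### S.3.3 Proof of Theorem 3

Put $G=\log\eta$. We have $(\log\Phi)''\in(-1,0)$, because $\Phi$ is strictly log-concave and $1+(\log\Phi)''$ is the variance of a truncated normal variable. The same holds for $\bar\Phi$. Hence $G$ is even and
$$-1<G''<0.\tag{S.16}$$

**Step I.** We prove monotonicity. Draw $s,s'$ independently from $\nu$, and put $z=(s+s')/\sqrt2$ and $w=(s-s')/\sqrt2$. Their joint density is proportional to
$$\exp\big\{3\sqrt2s_0z-\tfrac32(z^2+w^2)+K(z,w)\big\},\qquad K(z,w)=G\Big(\frac{w+z}{\sqrt2}\Big)+G\Big(\frac{w-z}{\sqrt2}\Big).$$
The conditional law $P_z$ of $w$ given $z$ does not depend on $s_0$, and $P_{-z}=P_z$. For $0<r\le1/3$, (3) becomes $\Xi(r)=(1-r^2)^{-1/2}E\,\Upsilon(|z|)$, where
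$$\Upsilon(z)=\exp\Big\{\frac{rz^2}{2(1+r)}\Big\}\int\exp\Big\{-\frac{rw^2}{2(1-r)}\Big\}P_z(dw).$$

Since $K$ is even and concave in $w$, we have $\int w^2P_z(dw)\le1/3$. Let $\tilde P_z$ be $P_z$ reweighted by $\exp[-rw^2/\{2(1-r)\}]$. The weight is at most one, so the total variation distance between the two laws is at most one minus the mean weight. This is at most $r/\{6(1-r)\}$.

For $z>0$, (S.16) gives $-z<\partial_zK<0$. Hence
$$(\log\Upsilon)'(z)=\frac{rz}{1+r}+\int\partial_zK\,d(\tilde P_z-P_z)\ge rz\Big\{\frac1{1+r}-\frac1{6(1-r)}\Big\}>0.$$
The density of $|z|$ is proportional to $\cosh(3\sqrt2s_0z)$ times a function free of $s_0$. This family has a strictly monotone likelihood ratio in $|s_0|$. Therefore $\Xi(r)$ is strictly increasing in $|s_0|$, and the first claim follows from (3).

**Step II.** We bound $e(1/2)$. For $s_0=0$, the density $\nu$ is even and $-4<(\log\nu)''<-3$. Comparison with normal densities shows that its variance lies in $[1/4,1/3]$, and that $\nu(s)\le\sqrt{2/\pi}\,e^{-3s^2/2}$. In particular, $\int\nu^2/\phi\le4/\sqrt5<1.79$.

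Let $\mathrm{He}_j$ be the Hermite polynomials, and put $\beta_j=(\int\mathrm{He}_j\,\nu)^2/j!$. Mehler's formula gives $\Xi(r)=\sum_j\beta_jr^j$, and Parseval's identity gives $\sum_j\beta_j=\int\nu^2/\phi$. Here $\beta_0=1$, the odd coefficients vanish, and $\beta_2\le(3/4)^2/2=9/32$. Thus $\Xi(r)\le1+\frac9{32}r^2+0.79r^4$, and
$$\frac1{e(1/2)}\le1+\frac1{96}+\frac{0.79}{405}<1.0124.$$
This gives $e(1/2)>0.987$. ∎
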